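# On the Optimal Communication of Hierarchical Federated Learning with Partial Worker Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical federated learning (HFL) is expected to confine data heterogeneity to the level where it arises, and partial worker participation is expected to strengthen this effect. We determine how far this is true for strongly convex objectives whose heterogeneity is measured by Hessian divergences. For a regular hierarchy of any fixed depth, we find the number of messages needed on each level up to a subpolynomial factor, and one algorithm attains it on all levels at once. With $M$ clusters of $b$ workers, and normalized cluster-master and worker-cluster divergences $\kappa_1\le\kappa_2$, the master links need $M+\sqrt{M\kappa_1}$ messages. The worker links need $Mb+\sqrt{Mb\min\{\kappa_2,b\kappa_1\}}+\sqrt{b\kappa_2}$. Thus the whole system pays for worker-cluster divergence only up to a cap, and a single cluster absorbs the excess. The lower bounds cover all span algorithms, with any schedule and unlimited local work. The upper bounds hold for general convex losses and rest on a dimension-free concentration inequality that is uniform over sublevel sets.

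## 1 INTRODUCTION

In federated learning (FL) [McMahan et al., 2017], $m$ workers keep their data private and jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{j=1}^m F_j(x).\tag{1}$$

Hierarchical FL (HFL) groups the workers into clusters whose servers report to a master. Links on different levels have different costs, so the traffic on each level matters separately.

Wang et al. [2022] split heterogeneity into a worker-cluster part and a cluster-master part, and showed that local aggregation weakens the first. Jiang and Zhu [2024] added partial worker participation (PWP) and argued that PWP and hierarchy benefit each other. They proposed that each cluster adapt its sampling to its inner divergence, and they expected the weakening effect to persist with more levels.

However, these conclusions compare upper bounds for variants of FedAvg. They do not say how much communication a divergence forces, or on which links. Nor do they say whether saving messages on one level must cost messages on another.

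In this paper, we answer these questions for strongly convex objectives. We measure heterogeneity by differences of Hessians, the usual measure once control variates are allowed to remove constant differences of gradients. Table 1 shows the two-level case.

**Table 1:** Messages for $M$ clusters of $b$ workers, with $m=Mb$ and $\kappa_1\le\kappa_2$.

| Method | PWP | Cluster-master | Worker-cluster |
|---|---|---|---|
| Kovalev et al. [2022], over workers | × | $M\sqrt{\kappa_2}$ | $m\sqrt{\kappa_2}$ |
| Kovalev et al. [2022], nested | × | $M\sqrt{\kappa_1}$ | $m\sqrt{\kappa_1}+b\sqrt{\kappa_2}$ |
| Lin et al. [2023], over workers | ✓ | $m^{3/4}\sqrt{\kappa_2}$ | $m^{3/4}\sqrt{\kappa_2}$ |
| Lin et al. [2023], over clusters | ✓ | $M^{3/4}\sqrt{\kappa_1}$ | $bM^{3/4}\sqrt{\kappa_1}$ + inner solves |
| **Ours (upper and lower bound)** | ✓ | $\sqrt{M\kappa_1}$ | $\sqrt{m\min\{\kappa_2,b\kappa_1\}}+\sqrt{b\kappa_2}$ |

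Additive terms $M$ and $m$, logarithms and our subpolynomial factor are omitted. The earlier rows are single-level guarantees applied to the tree.

Our contributions are as follows.

1. We give a PWP algorithm with a message bound for every link of every hierarchy. The losses need not be quadratic or have Lipschitz gradients.
2. We prove lower bounds that match it on all levels of regular hierarchies of any fixed depth. Hence there is no polynomial trade-off between levels.
3. For two levels with unequal clusters, we determine how much each cluster must communicate, given its size and inner divergence.

## 2 RELATED WORKS

For HFL, convergence of FedAvg variants was studied by Liu et al. [2020], Wang et al. [2022] and Jiang and Zhu [2024]. Fang et al. [2024] remove gradient divergences by control variates. Sokolov et al. [2026] use two levels of Hessian similarity to bound gradient evaluations for non-convex nested sums. We know of no earlier matching bounds for the traffic on each level under such assumptions.

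For a single server with normalized Hessian divergence $\kappa$, the optimal number of rounds is of order $\sqrt\kappa$ [Arjevani and Shamir, 2015; Kovalev et al., 2022]. Sampling reduces the messages to $m+m^{3/4}\sqrt\kappa$ [Khaled and Jin, 2023; Lin et al., 2023], which is nearly tight when similarity holds only in mean square. We assume similarity for each child and use convexity of each loss. Wang [2026] studies a single server with capped cohorts.

Several of our tools are borrowed:

- Sampling by ridge leverage [Alaoui and Mahoney, 2015] and recursion over scales [Spielman and Teng, 2014] come from linear algebra.
- We use accelerated proximal steps [Lin et al., 2015], nested gradient differences [Zhou et al., 2020] and residual resampling [Liu and Chen, 1998].
- Bounding a supremum through a regularizer follows Kakade et al. [2008].
- Our lower bound uses Nesterov's chain, split as in Arjevani and Shamir [2015] and summed over blocks as in Woodworth and Srebro [2016].

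The main new step is to make leverage sampling work for non-quadratic losses, without matrix concentration.

## 3 HFL SETUP

**Hierarchy.** The system is a tree of depth $L$. Its root $o$ is the master, its leaves are the workers, and each server has at least two children. Node $v$ has $m_v$ workers below it, with average loss $f_v$. For a child $u$ of $v$, put $\pi_u=m_u/m_v$. *Link $u$* joins $u$ to its parent. The objective is $\mu$-strongly convex, and server $v$ has a divergence $\delta_v$ (Section 4).

**Algorithms.** As in Arjevani and Shamir [2015], we consider *span algorithms*. Each node holds a linear subspace, initially $\{0\}$. Worker $j$ may add to its subspace, as often as it likes:

- the gradient $\nabla F_j(y)$, for any $y$ in the subspace;
- any $y$ such that $\nabla F_j(y)+\gamma y$ is in the subspace for some $\gamma\ge0$.

In each time step, nodes may send their neighbors messages containing vectors from their subspaces. The output lies in some node's subspace. Schedules and coefficients may be random and may depend on the whole instance. Our algorithm sends at most two vectors and some scalars per message.

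**Leverage.** Fix any *lead path* from the master to a worker. For a resolution $\nu>0$, the *coordinator* $c=c(\nu)$ is the first server on this path with $\delta_c\ge\nu$, or the lead worker if there is none. In its subtree, for a child $u$ of $v$, define

$$\sigma_c=1,\qquad \sigma_u=\min\Big\{\frac{\sigma_v}{\pi_u},\ \sigma_v+\frac{\delta_v}{\nu}\Big\},\qquad \tau_u(\nu)=\frac{m_u}{m_c}\sigma_u\le1.\tag{2}$$

Informally, $\tau_u(\nu)$ is the largest share of a curvature of size $\nu$ that the subtree of $u$ can hold.

**Parameters.** Let $\kappa=16+\max_v\delta_v/\mu$, and let $C_0$ be a large absolute constant. Set

$$B=C_0L\,e^{\sqrt{\ln\kappa\ln\ln\kappa}},\quad \Gamma=B^{24},\quad T=\lceil2\log_2(\kappa B^{13})\rceil,\quad I=\lceil8\sqrt B\ln B\rceil.$$

Scale $q\ge0$ has $\lambda_q=\mu B^q$, $\nu_q=\lambda_q/\Gamma$ and $\Phi_q=f+\frac{\lambda_q-\mu}2\|\cdot\|^2$. Let $J$ be the first $q$ for which $c(\nu_q)$ is the lead worker.

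**Polls.** $\mathrm{Poll}_q(w,x)$ estimates $\nabla f(x)-\nabla f(w)$. For $q=0$ it uses all workers and is exact. For $q\ge1$, the coordinator $c(\nu_q)$ starts with a *request* of weight 1. A server $v$ holding a request of weight $\omega$ cuts it into

$$\beta=\lceil\Gamma\omega(\sigma_v+\delta_v/\nu_q)\rceil$$

equal shares. Child $u$ receives $\lfloor\beta\pi_u\rfloor$ shares as one request, if this number is positive. Each leftover share is a *ticket*. It goes as a separate request to an independent random child, chosen with probability proportional to $\beta\pi_u-\lfloor\beta\pi_u\rfloor$.

A worker that receives total weight $\omega_j>0$ returns $\omega_j(\nabla F_j(x)-\nabla F_j(w))$, and the servers add the replies. A link that carries requests needs one message in each direction. Other links stay silent.

**Algorithm 1** Multi-scale HFL with Leverage Sampling

*Main loop.* Start at $x=0$. While $\|\nabla f(x)\|>\varepsilon\|\nabla f(0)\|$:

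1. Compute $y=\mathrm{Solve}_0(x,\nabla f(x))$ and collect $\nabla f(y)$ from all workers.
2. If $\|\nabla f(y)\|\le\frac12\|\nabla f(x)\|$, set $x=y$.

$\mathrm{Solve}_q(w,g)$, run at $c=c(\nu_q)$:

1. If $q=J$, return the $y$ with $g+\nabla F_c(y)-\nabla F_c(w)+(\lambda_J-\mu)(y-w)=0$.
2. Otherwise set $w_0=w$ and $g_0=g$. For $t=0,\dots,T-1$, set
$$w_{t+1}=\mathrm{Accel}_q(w_t,g_t),\qquad g_{t+1}=g_t+\mathrm{Poll}_q(w_t,w_{t+1})+(\lambda_q-\mu)(w_{t+1}-w_t).$$
3. Return $w_T$.

$\mathrm{Accel}_q(w,g)$, run at $c(\nu_q)$:

1. Set $x_0=y_0=w$. For $k=0,\dots,I$, set
$$y_{k+1}=\mathrm{Solve}_{q+1}\big(w,\,g+(\lambda_{q+1}-\lambda_q)(w-x_k)\big),\qquad x_{k+1}=y_{k+1}+\tfrac{\sqrt B-1}{\sqrt B+1}(y_{k+1}-y_k).$$
2. Return $y_{I+1}$.

Both routines seek a point $y$ with a small *residual* $\rho=g+\nabla\Phi_q(y)-\nabla\Phi_q(w)$. Higher scales run more often, poll fewer workers, and move down the lead path.

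## 4 CONVERGENCE ANALYSIS

A function is *$\delta$-smooth* if its gradient is $\delta$-Lipschitz.

**Assumption 1** (Convexity). Each $F_j$ is convex and differentiable, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Bounded Hessian Divergence). Each server $v$ has a number $\delta_v\ge\mu$ such that $f_u-f_v$ is $\delta_v$-smooth for every child $u$.

For twice differentiable losses, Assumption 2 reads $\|\nabla^2f_u-\nabla^2f_v\|\le\delta_v$. Gradient divergences may be unbounded. Throughout, $0<\varepsilon\le1/2$, and $\Xi$ denotes a factor

$$\Xi=\exp\big(O(L+\sqrt{\ln\kappa\ln\ln\kappa})\big),$$

which is $\kappa^{o(1)}$ at fixed depth.

### 4.1 UPPER BOUND

Let $\mathbb 1_u=1$ if link $u$ is on the lead path, and $\mathbb 1_u=0$ otherwise.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 stops almost surely, with $\|\nabla f(x)\|\le\varepsilon\|\nabla f(0)\|$. Every link $u$ carries at most $\Xi R_u\ln(1/\varepsilon)$ messages in expectation, where*

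$$R_u=1+\sup\Big\{(\tau_u(\nu)+\mathbb 1_u)\sqrt{\nu/\mu}\ :\ \nu\ge\mu,\ u\text{ strictly below }c(\nu)\Big\}.$$

*Proof.* See Appendix C. The difficulty is that polls of this size are inaccurate in the Euclidean norm. Lemma 4 shows that their error is nevertheless small as a linear function on a whole sublevel set. Lemma 5 shows that this suffices for the recursion. ∎

### 4.2 LOWER BOUND

A *profile of value $\lambda$* assigns numbers $a_v\ge0$ to the nodes so that $a_o=\lambda$ and, at each server $v$,

$$a_v=\sum_{u\text{ child of }v}\pi_ua_u,\qquad |a_u-a_v|\le\delta_v\ \text{ for each child }u.$$

Its *holders* are the workers with $a_j>0$. A set of links is a *$\lambda$-cut* if there are two profiles of value $\lambda$ such that deleting these links separates all holders of one from all holders of the other.

**Theorem 2.** *For $s=1,\dots,S$, let $C_s$ be a $\lambda_s$-cut, and put $\vartheta_s=2\operatorname{arsinh}\sqrt{\mu/\lambda_s}$. There is a quadratic instance satisfying Assumptions 1–2 with the following property. Any run of a span algorithm that reaches $\|\nabla f(x)\|\le\varepsilon\|\nabla f(0)\|$ uses each $C_s$ in at least*

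$$\frac1{\vartheta_s}\ln\frac1{\varepsilon\sqrt{S(1+1/\vartheta_s)}}-2\tag{3}$$

*different time steps.*

*Proof.* See Appendix D. ∎

### 4.3 THE PRICE OF DIVERGENCE

The lower bounds below hold for $\varepsilon\le(m\kappa)^{-C}$, with $C$ an absolute constant.

Call the hierarchy *regular* if, for each $\ell\le L$, every node at depth $\ell-1$ has $b_\ell$ children and divergence $\kappa_\ell\mu$. Level $\ell$ then has $M_\ell=b_1\cdots b_\ell$ links. Put $n_0(s)=1$ and

$$n_\ell(s)=\min\{b_\ell n_{\ell-1}(s),\ n_{\ell-1}(s)+\kappa_\ell/s\},\qquad N_\ell=M_\ell+\max_{1\le s\le\max_{i\le\ell}\kappa_i}n_\ell(s)\sqrt s.\tag{4}$$

**Corollary 1** (Optimal Traffic on All Levels). *On a regular hierarchy, Algorithm 1 sends at most $\Xi N_\ell\ln(1/\varepsilon)$ expected messages on level $\ell$, for all $\ell$ at once. There is one instance on which every span algorithm sends $\Omega(3^{-\ell}N_\ell\ln(1/\varepsilon)/\ln m)$ messages on every level $\ell$.*

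**Remark 1.** $N_\ell$ does not involve divergences below level $\ell$. Up to $\Xi$, those divergences cost the upper links nothing, at any depth.

**Remark 2.** PWP is necessary. By the same proof, level $\ell$ is active in $\Omega(2^{-\ell/2}\sqrt{\kappa_\ell}\ln(1/\varepsilon))$ time steps. If all clusters join every master round, the master traffic is therefore at least of order $M\sqrt{\kappa_1}$, instead of $M+\sqrt{M\kappa_1}$.

Next consider two levels with unequal clusters. Cluster $i$ has $m_i\le m/2$ workers and inner divergence $\delta_i$. Put

$$U_i=1+\sqrt{\frac{m_i\delta_o}{m\mu}},\qquad W_i=U_i+m_i\left(1+\sqrt{\frac{\min\{\delta_i,\,m_i\delta_o\}}{m\mu}}\right).\tag{5}$$

**Corollary 2** (Individual Clusters). *The following hold up to factors $\Xi$ and $\ln m$, in units of $\ln(1/\varepsilon)$.*

1. *On one instance, every span algorithm needs $U_i$ messages on the uplink of each cluster $i$, and $W_i$ messages inside it.*
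2. *Algorithm 1 attains both bounds for every cluster off the lead path. The lead cluster, say cluster 1, additionally sends $\sqrt{\delta_o/\mu}$ messages on its uplink and $\sqrt{\delta_o/\mu}+\sqrt{m_1\delta_1/\mu}$ inside.*
3. *The optimal master traffic is $\sum_iU_i$. If all clusters have $b$ workers, the optimal worker traffic is $\sum_iW_i+\sqrt{b\min_i\delta_i/\mu}$. Both are attained by leading with the most homogeneous cluster.*

**Remark 3.** The load $W_i$ grows like $\sqrt{\delta_i}$ only until $\delta_i=m_i\delta_o$. Beyond this cap, further inner divergence costs nothing outside the lead cluster.

For example, take $b=M$, $\kappa_1=M$ and $\kappa_2=M^3$. The average link then carries $M^{o(1)}\ln(1/\varepsilon)$ messages. A flat system that knows only the divergence $\kappa_2$ needs a factor $M^{1/2-o(1)}$ more per link, by Corollary 1 with $L=1$.

## 5 DISCUSSION

**Scope:** We assume convexity and exact local gradients, so the results do not subsume the non-convex stochastic bounds of Jiang and Zhu [2024]. The lower bounds concern span algorithms in sufficiently high dimension.

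**Overhead:** The constants in $\Xi$ are large. Algorithm 1 establishes the complexity but is not a tuned practical method. Whether $\Xi$ can be made polylogarithmic is open.

**Irregular Hierarchies:** Theorems 1 and 2 hold on every tree, but we prove that they match only in the cases of Corollaries 1 and 2. In general it may help to change the lead path between scales.

## 6 CONCLUSION

We determined, up to a subpolynomial factor, the traffic that Hessian divergences force on each level of a regular HFL system. One PWP algorithm attains it on all levels. Lower-level divergence does not burden upper links, and its excess over an explicit cap is paid by a single cluster.

## References

A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

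N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.

W. Fang, D.-J. Han, E. Chen, S. Wang, and C. Brinton. Hierarchical federated learning with multi-timescale gradient correction. *NeurIPS*, 2024.

X. Jiang and H. Zhu. On the convergence of hierarchical federated learning with partial worker participation. *UAI*, 2024.

S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. *ICLR*, 2023.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*, 2023.

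H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

J. S. Liu and R. Chen. Sequential Monte Carlo methods for dynamic systems. *JASA*, 1998.

L. Liu, J. Zhang, S. Song, and K. Letaief. Client-edge-cloud hierarchical federated learning. *ICC*, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

I. Sokolov, L. Condat, and P. Richtárik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832, 2026.

D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

J. Wang, S. Wang, R.-R. Chen, and M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. *AAAI*, 2022.

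R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

## A NOTATION TABLE

When the scale $q$ is fixed, we write $\lambda,\nu,\Phi$ for $\lambda_q,\nu_q,\Phi_q$.

| Symbol | Meaning |
|---|---|
| $\phi\preceq\psi$ | $\psi-\phi$ is convex |
| $D_\phi(y,w)$ | $\phi(y)-\phi(w)-\langle\nabla\phi(w),y-w\rangle$ |
| $D$ | $D_\Phi$ |
| $K(w,A)$ | $\{y:D(y,w)\le A\}$ |
| $\lVert\xi\rVert_{w,A}$ | $A^{-1}\max_{y\in K(w,A)}\lvert\langle\xi,y-w\rangle\rvert$ |

## B PRELIMINARY OF PROOF

Since $\nu_{J-1}\le\kappa\mu$, we have $B^J\le B^{25}\kappa$. For $C_0$ large, it follows that

$$B\ge\max\{600L,\ 6T,\ 256J^2,\ I+1\}.$$

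We use these inequalities freely. As $\Phi$ is $\lambda$-strongly convex, $K(w,A)$ is compact and convex, and lies within distance $\sqrt{2A/\lambda}$ of $w$.

**Lemma 1** (Sublevel Norms).

*(a) For all $y$, $|\langle\xi,y-w\rangle|\le\|\xi\|_{w,A}\max\{A,D(y,w)\}$. The norm $\|\xi\|_{w,A}$ is nonincreasing in $A$. Moreover, $\|\xi\|_{w,A/2}\le2\|\xi\|_{w,A}$ and $\|\xi\|_{w,A}\le\|\xi\|\sqrt{2/(\lambda A)}$.*

*(b) Suppose that*

$$\|\nabla\Phi(x)-\nabla\Phi(w)\|_{w,A}\le\tfrac12.\tag{6}$$

*Then $x\in K(w,A)\subseteq K(x,2A)$, and the norms $\|\cdot\|_{w,A}$ and $\|\cdot\|_{x,A}$ are within a factor 3 of each other.*

*Proof.* (a) If $D(y,w)>A$, convexity gives $w+\frac A{D(y,w)}(y-w)\in K(w,A)$. This proves the first claim, and monotonicity follows. The last two claims follow from the definition.

(b) Let $\xi=\nabla\Phi(x)-\nabla\Phi(w)$. Then

$$D(x,w)+D(w,x)=\langle\xi,x-w\rangle\le\tfrac12\max\{A,D(x,w)\},$$

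so the left side is at most $A/2$. Combine (a) with the identity $D(y,x)=D(y,w)+D(w,x)-\langle\xi,y-w\rangle$. This gives $K(w,A)\subseteq K(x,2A)$ and $K(x,A)\subseteq K(w,2A)$. The norm comparison follows from (a) by writing $y-x=(y-w)-(x-w)$, and symmetrically. ∎

The next lemma replaces the matrix Cauchy–Schwarz inequality that one would use for quadratics.

**Lemma 2** (Chaining along a Segment). *Let $\alpha>0$, and put $s_i=1/(1+(1+\alpha)^{-i})$ for integers $|i|\le N$. The function*

$$h_w(y)=D(y,w)+\sum_is_i^{-1}D(w+s_i(y-w),w)$$

*is convex and satisfies $0\le h_w\le(2N+2)D(\cdot,w)$. Suppose $\phi,\bar\phi$ are differentiable, $0\preceq\phi,\bar\phi\preceq\frac2\Gamma\Phi$, and $r=\phi-\bar\phi$ is $\zeta$-smooth. Then for all $y,y'$,*

$$|D_r(y',w)-D_r(y,w)|\le\alpha D_{\phi+\bar\phi}(y,w)+\tfrac4\Gamma D_{h_w}(y',y)+2s_{-N}\zeta\|y-w\|\|y'-y\|.$$

*Proof.* The claims on $h_w$ follow from convexity. Put $y_s=w+s(y-w)$, $y'_s=w+s(y'-w)$ and $\chi(s)=\phi(y_s)$. Expanding $D_\phi(y'_s,y_t)\ge0$ around $y_s$ gives

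$$s\langle\nabla\phi(y_t)-\nabla\phi(y_s),y'-y\rangle\le D_\phi(y'_s,y_s)+D_\phi(y_s,y_t)\le D_\phi(y'_s,y_s)+(t-s)(\chi'(t)-\chi'(s)).$$

Divide by $s$. Use $(s,t)=(s_i,s_{i+1})$ for one sign and $(s,t)=(s_{i+1},s_i)$ for the other. Since $(s_{i+1}-s_i)/s_i=\alpha(1-s_{i+1})$, the last term is then at most $\alpha\int_{s_i}^{s_{i+1}}(1-s)\,d\chi'(s)$. Summing over $i$ and using $\int_0^1(1-s)\,d\chi'(s)=D_\phi(y,w)$, we get

$$|\langle\nabla\phi(y_{s_N})-\nabla\phi(y_{s_{-N}}),y'-y\rangle|\le\alpha D_\phi(y,w)+\frac2\Gamma\sum_is_i^{-1}D(y'_{s_i},y_{s_i}).$$

The same holds for $\bar\phi$. Now write

$$D_r(y',w)-D_r(y,w)=D_r(y',y)+\langle\nabla r(y)-\nabla r(w),y'-y\rangle.$$

Here $|D_r(y',y)|\le\frac2\Gamma D(y',y)$. On the two end pieces of $[w,y]$, each of relative length $s_{-N}=1-s_N$, use $\zeta$-smoothness. On the middle piece, use the bound above. Finally, $D_{h_w}(y',y)=D(y',y)+\sum_is_i^{-1}D(y'_{s_i},y_{s_i})$. ∎

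**Lemma 3** (Inexact Acceleration). *Let $\tilde P$ be $\Lambda$-smooth and $(\Lambda/B)$-strongly convex, with minimizer $x^\circ$. Suppose $x_0=y_0$ and $\|x_0-x^\circ\|\le R$. For $i<k$, suppose $\|y_{i+1}-x_i+\nabla\tilde P(x_i)/\Lambda\|\le\eta$ and that $x_{i+1}$ is formed as in Accel. Then*

$$\|x_k-x^\circ\|\le\sqrt{2B}\,e^{-k/(2\sqrt B)}R+3B\eta.$$

*Proof.* Put $z=x+\sqrt B(x-y)$ and $V=\tilde P(y)-\min\tilde P+\frac\Lambda{2B}\|z-x^\circ\|^2$. From any pair $(x,y)$, an exact step of Nesterov's method multiplies $V$ by at most $1-B^{-1/2}$ [Bansal and Gupta, 2019].

An error $\eta$ in the new $y$ moves the new $z$ by $\sqrt B\eta$. Since $\sqrt{\tilde P-\min\tilde P}$ is $\sqrt{\Lambda/2}$-Lipschitz, this changes $\sqrt V$ by at most $\sqrt\Lambda\eta$. As $V_0\le\Lambda R^2$, we get

$$\sqrt{V_k}\le\sqrt\Lambda\big(e^{-k/(2\sqrt B)}R+2\sqrt B\eta\big).$$

Both $y_k$ and $z_k$ are within $\sqrt{2BV_k/\Lambda}$ of $x^\circ$, and $x_k$ lies between them. ∎

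## C PROOF OF THEOREM 1

### C.1 BOUNDING THE POLLING ERROR

**Lemma 4** (Uniform Accuracy). *Fix $w,x$ satisfying (6), and let $e=\mathrm{Poll}_q(w,x)-\nabla f(x)+\nabla f(w)$. Then $\|e\|\le L\kappa\sqrt{2\lambda A}$ always, and*

$$\Pr\big[\|e\|_{w,A}>B^{-10}\big]\le2e^{-B^2/40}.$$

*Proof.* The worker weights sum to 1 and each $F_j-f$ is $L\kappa\mu$-smooth, which gives the first claim. For the second, assume $q\ge1$. Put

$$K=K(w,A),\qquad\alpha=B^{-11},\qquad\gamma=5\alpha,\qquad N=\lceil2\alpha^{-1}\ln(128\kappa/\alpha)\rceil.$$

Then $s_{-N}\le\alpha/(128\kappa)$ and $N+1\le B^{12}$.

*Step 1: tickets are small.* The ancestors of $c=c(\nu)$ have divergence below $\nu$. So $f_c-f$ is $(L\lambda/\Gamma)$-smooth, and $f_c\preceq2\Phi$.

For a child $u$ of $v$, convexity of its siblings gives $f_u\preceq f_v/\pi_u$. Assumption 2 gives $f_u\preceq f_v+(\delta_v/\lambda)\Phi$. By induction, $f_u\preceq2\sigma_u\Phi$.

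A ticket of weight $\omega$ issued at $v$ yields a random function $\phi=\omega f_u$, with mean $\bar\phi$. By the choice of $\beta$, we have $0\preceq\phi,\bar\phi\preceq\frac2\Gamma\Phi$. Also, $\phi-\bar\phi$ is $2\omega\kappa\lambda$-smooth. Define the ticket's *height* as $L-\operatorname{depth}(v)\ge1$.

*Step 2: an order of exposure.* Pass every request down as far as possible without drawing a ticket. Then draw a most recently issued ticket, and repeat. At any time, let $G$ be the weighted sum of the workers reached so far. Let $\bar\phi_i$ and $k_i$ be the means and heights of the undrawn tickets. Initially, $G+\sum_i\bar\phi_i=f_c$.

The undrawn tickets come from splitting $f_c$ or from splitting at most $L$ nested drawn tickets. Hence, at all times,

$$\sum_i\bar\phi_i\preceq f_c+\tfrac{2L}\Gamma\Phi\preceq3\Phi.\tag{7}$$

*Step 3: a potential.* Fix a sign, and define two operators that are linear in $\phi$:

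$$\mathcal A\phi(y)=\pm\langle\nabla\phi(x)-\nabla\phi(w),y-w\rangle=\pm[D_\phi(y,w)-D_\phi(y,x)+D_\phi(w,x)],$$

$$\mathcal E\phi(y)=D_\phi(y,w)+D_\phi(y,x)+D_\phi(w,x).$$

Both $\mathcal A\phi$ and $\mathcal E\phi-2\phi$ are affine in $y$. For convex $\phi$, we have $|\mathcal A\phi|\le\mathcal E\phi$. By Lemma 1(b), $\mathcal E\Phi\le5A$ on $K$. With $h=\frac8\Gamma(h_w+h_x)$, set

$$U=\mathcal A\Big(G+\sum_i\bar\phi_i-f_c\Big)+\gamma\sum_ik_i\mathcal E\bar\phi_i-6\gamma L\,D(\cdot,w)-h,\qquad\Psi=\max_KU.$$

Initially, $\Psi\le\gamma L\max_K\mathcal Ef_c\le50L\alpha A$.

*Step 4: one draw.* Draw a ticket with weight $\omega$, height $k$, mean $\bar\phi$ and outcome $\phi$, and let $r=\phi-\bar\phi$. Splitting $\phi$ creates only tickets of height at most $k-1$. So the new function $U'$ satisfies

$$U'\le U_0+Z,\qquad U_0=U-\gamma\mathcal E\bar\phi,\qquad Z=\mathcal Ar+\gamma(k-1)\mathcal Er.$$

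Let $y$ maximize $U_0$ on $K$. This point is fixed before the draw. By (7), $U_0+h$ is concave, so

$$U_0(y')\le U_0(y)-D_h(y',y)\qquad\text{for all }y'\in K.$$

Put $X=\mathcal E\phi(y)\in[0,10A/\Gamma]$ and $\bar X=\mathbb EX=\mathcal E\bar\phi(y)$. Up to a constant, $Z$ is a combination of $D_r(\cdot,w)$ and $D_r(\cdot,x)$ with coefficients in $[-2,2]$. Apply Lemma 2 at $w$ and at $x$, using $\operatorname{diam}(K)^2\le8A/\lambda$:

$$Z(y')\le Z(y)+2\alpha(X+\bar X)+D_h(y',y)+\omega\alpha A.$$

Add the last two displays and use $U_0(y)\le\Psi-5\alpha\bar X$. This gives

$$\Psi'-\Psi\le Y-\alpha\bar X+\omega\alpha A,\qquad Y=Z(y)+2\alpha(X-\bar X).$$

Here $Y=W-\mathbb EW$ for $W=\mathcal A\phi(y)+(\gamma(k-1)+2\alpha)X$, and $|W|\le2X$. Therefore $|Y|\le40A/\Gamma$ and $\mathbb EY^2\le40A\bar X/\Gamma$.

Take $\eta=\alpha\Gamma/(40A)$. Since $|\eta Y|\le1$, we have $\mathbb Ee^{\eta Y}\le e^{\eta^2\mathbb EY^2}\le e^{\eta\alpha\bar X}$. Conditionally on the past, therefore,

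$$\mathbb E\exp\big(\eta(\Psi'-\Psi-\omega\alpha A)\big)\le1.$$

*Step 5: conclusion.* The number of draws is bounded, and the tickets issued at any one depth have total weight at most 1. By Markov's inequality, the final $\Psi$ is at most $52L\alpha A$, except with probability $e^{-\eta\alpha A}=e^{-B^2/40}$.

At the end no tickets remain. On $K$,

$$6\gamma LD(\cdot,w)+h\le30L\alpha A+\frac{48(N+1)A}\Gamma\le31L\alpha A,\qquad|\mathcal A(f_c-f)|\le\frac{2LA}\Gamma\le L\alpha A.$$

Thus $\max_K\pm\langle e,y-w\rangle=\max_K\mathcal A(G-f)\le84L\alpha A\le B^{-10}A$. A union bound over the two signs finishes the proof. ∎

### C.2 BOUNDING THE RESIDUALS

For the analysis only, give each call a *budget*:

- A call $\mathrm{Solve}_0(x,g)$ has budget $128\|g\|^2/\mu$.
- A Solve with budget $A$ gives budget $A_t=2^{-t}A$ to its $t$-th Accel and its $t$-th poll.
- An Accel with budget $A$ gives budget $B^4A$ to each Solve it calls.

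A poll *fails* if its inputs satisfy (6) with its budget but $\|e\|_{w,A}>B^{-10}$. Put $\theta_q=\frac18+2q/\sqrt B\le\frac14$.

**Lemma 5.** *Suppose no poll fails. Consider a call at scale $q$ with input $(w,g)$ and budget $A$, where $\|g\|_{w,A}\le\theta_q$. Let $\rho$ be the residual of its output.*

*(a) For Accel, $\|\rho\|_{w,A}\le11/B$ and $\|\rho\|\le8L\kappa B^3\sqrt{\lambda A}$.*

*(b) For Solve, $\|\rho\|_{w,A}\le B^{-9}$ and $\|\rho\|\le8L\kappa\sqrt{\lambda A}$. If $q=0$, then also $\|\rho\|\le B^{-9}\sqrt{\mu A}$.*

*Proof.* We use downward induction on $q$.

*Part (b) for $q=J$.* Here $\rho=\nabla(f-F_c)(y)-\nabla(f-F_c)(w)$, so $\|\rho\|\le(L\lambda/\Gamma)\|y-w\|$. Also,

$$D(y,w)\le\langle\rho-g,y-w\rangle\le\tfrac{2L}\Gamma D(y,w)+\tfrac14\max\{A,D(y,w)\}.$$

This forces $D(y,w)\le A$. Hence $\|\rho\|\le(L/\Gamma)\sqrt{2\lambda A}$, which gives both bounds.

*Part (b) at $q+1$ implies part (a) at $q$.* Let

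$$P(y)=D(y,w)+\langle g,y-w\rangle,\qquad\Lambda=(B-1)\lambda,\qquad R=\sqrt{2A/\lambda}.$$

By Lemma 1(b), the minimizer $x^\circ$ of $P$ is within $R$ of $w$. The Moreau envelope $\tilde P(x)=\min_y\{P(y)+\frac\Lambda2\|y-x\|^2\}$ has the same minimizer. It is $\Lambda$-smooth and $(\Lambda/B)$-strongly convex. The inner minimum is attained at $\bar y(x)=x-\nabla\tilde P(x)/\Lambda$.

Use primes for scale $q+1$, with $A'=B^4A$. Note that $D\le D'\le BD$. We claim that $\|y_{k+1}-\bar y(x_k)\|\le R/B^3$ for every $k$.

Suppose this holds for the earlier steps. Then Lemma 3 gives $\|x_k-w\|\le BR$. By Lemma 1(a), the vector $g'=g+\Lambda(w-x_k)$ satisfies

$$\|g'\|'_{w,A'}\le\theta_q+B^2\lambda R\sqrt{2/(B\lambda A')}=\theta_{q+1}.$$

So (b) applies to the inner call. Its residual $\rho'$ is the gradient of $P+\frac\Lambda2\|\cdot-x_k\|^2$ at $y_{k+1}$. By Lemma 1(b), both $y_{k+1}$ and $\bar y(x_k)$ lie in $K'(w,A')$. Strong convexity gives

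$$B\lambda\|y_{k+1}-\bar y(x_k)\|^2\le\langle\rho',y_{k+1}-\bar y(x_k)\rangle\le2B^{-9}A',$$

which proves the claim.

Lemma 3 now yields $\|x_I-x^\circ\|\le4R/B^2$. Since $\|\bar y(x)-x\|\le\|x-x^\circ\|$, we get $\|y_{I+1}-x_I\|\le5R/B^2$. The final residual is

$$\rho=\rho'-\Lambda(y_{I+1}-x_I).$$

Because $K(w,A)\subseteq K'(w,A')$, we have $\|\rho'\|_{w,A}\le B^{-5}$. Also, $\|\rho'\|\le8L\kappa B^{5/2}\sqrt{\lambda A}$. The second term has Euclidean norm at most $5\lambda R/B$, hence sublevel norm at most $10/B$. This proves (a).

*Part (a) at $q$ implies part (b) at $q$.* Let $\rho_t$ be the residual of the $t$-th Accel, and $e_t$ the error of the $t$-th poll. Then

$$g_{t+1}=\rho_t+e_t,\qquad g+\nabla\Phi(w_{t+1})-\nabla\Phi(w)=\rho_t-\sum_{i<t}e_i.\tag{8}$$

We show by induction on $t$ that

$$\|g_t\|_{w_t,A_t}\le\theta_q,\qquad\|\nabla\Phi(w_t)-\nabla\Phi(w)\|_{w,A}\le\tfrac12.\tag{9}$$

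This is clear for $t=0$. Assume it up to $t$. By (a), $\|\rho_t\|_{w_t,A_t}\le11/B$, so $(w_t,w_{t+1})$ satisfies (6) with budget $A_t$. Hence $\|e_t\|_{w_t,A_t}\le B^{-10}$, and Lemma 1 gives

$$\|g_{t+1}\|_{w_{t+1},A_{t+1}}\le6(11/B+B^{-10})\le\tfrac18.$$

For $i\le t$, (9) and Lemma 1 give $\|\cdot\|_{w,A}\le3\|\cdot\|_{w_i,A_i}$. So (8) implies

$$\|\nabla\Phi(w_{t+1})-\nabla\Phi(w)\|_{w,A}\le\tfrac14+33/B+3TB^{-10}\le\tfrac12.$$

This proves (9). By (a) and the choice of $T$,

$$\|\rho_{T-1}\|\le8L\kappa B^3\,2^{-(T-1)/2}\sqrt{\lambda A}\le\tfrac14B^{-9}\sqrt{\lambda A}.$$

The sum of the $e_i$ has sublevel norm at most $3TB^{-10}\le\frac12B^{-9}$. By Lemma 4, its Euclidean norm is at most $L\kappa\sum_i\sqrt{2\lambda A_i}\le5L\kappa\sqrt{\lambda A}$. It vanishes when $q=0$. Now (8) with $t=T-1$ gives (b). ∎

### C.3 BOUNDING THE MESSAGES

*Number of trials.* One call of $\mathrm{Solve}_0$ makes at most $B^{2J+1}\le B^{51}\kappa^2$ polls, each with fresh randomness. By Lemma 4, with probability at least $1/2$ none fails. The top budget ensures $\|g\|_{w,A}\le1/8$. Lemma 5 then gives

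$$\|\nabla f(y)\|\le\sqrt{128}\,B^{-9}\|\nabla f(x)\|,$$

and the trial is accepted. The main loop therefore makes at most $2\lceil\log_2(1/\varepsilon)\rceil$ trials in expectation.

*Cost of a poll.* Let $r_u$ be the expected number of requests at $u$, and put $p_u=m_u/m_c$. The expected total weight at $v$ is $p_v$. One request at $v$ creates at most $\min\{2,\beta\pi_u\}$ expected requests at a child $u$. Thus

$$r_u\le\min\{2r_v,\ \pi_ur_v+\Gamma p_u(\sigma_v+\delta_v/\nu)\}.$$

Starting from $r_c=1$, induction with (2) gives $r_u\le2^k\Gamma\tau_u(\nu)$ at distance $k$ below $c$.

*Cost of a trial.* Exclude the traffic inside recursive calls. A call of $\mathrm{Solve}_q$ with $1\le q<J$ then uses only links strictly below $c(\nu_q)$. It makes $T$ polls, and $T(I+1)$ calls along the lead path. Its expected load on link $u$ is at most $2^{L+1}T\Gamma(\tau_u(\nu_q)+\mathbb 1_u)$. Scale 0 costs $O(TI)$ per link, and scale $J$ is local.

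With $Q=10T\ln B$, the number of calls of $\mathrm{Solve}_q$ in one trial is

$$(T(I+1))^q\le Q^qB^{q/2}=Q^q\sqrt{\Gamma\nu_q/\mu}.$$

Moreover, $(\tau_u(\nu_q)+\mathbb 1_u)\sqrt{\nu_q/\mu}\le2R_u$, also when $\nu_q<\mu$. So a trial costs $O(2^LJT\Gamma^{3/2}Q^J)R_u$ expected messages on link $u$, whatever the past.

Finally, $J\le25+\ln\kappa/\ln B$ and $\ln Q=O(\ln\ln\kappa+\ln\ln B)$. By the choice of $B$, the prefactor is $\Xi$. This proves Theorem 1. ∎

## D PROOF OF THEOREM 2

*The instance.* Use one block of $n$ coordinates for each cut, with $n$ exceeding every bound (3) by at least 3. Each $F_j$ is a sum over the blocks. If $a,a'$ are the two profiles of a block, its term is

$$\frac\mu2\|x\|^2-x_1+\frac{a_j}8\sum_{k\text{ odd}}(x_k-x_{k+1})^2+\frac{a'_j}8\sum_{k\text{ even}}(x_k-x_{k+1})^2,$$

where $1\le k<n$. The function $f_v$ has the same form, with $a_v,a'_v$. Each of the two sums has Hessian norm at most 4, so Assumption 2 holds. Also, $\|\nabla f(0)\|=\sqrt S$.

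*Progress is slow.* Fix a block, and drop the index $s$. After its cut is deleted, each component of the tree lacks holders of $a$ or lacks holders of $a'$.

Consider the vectors whose part in this block is supported on the first $r$ coordinates. Take $r$ odd for a component without holders of $a$, and even otherwise. For each worker $j$ of the component, this subspace contains $\nabla F_j(0)$ and is invariant under $\nabla^2F_j\succ0$. It is therefore closed under both local operations.

Initially, each component has $r\le2$. A time step that uses the cut raises the largest $r$ by at most 1, and other steps do not raise it. After $k$ uses, the output is supported on the first $r=k+2$ coordinates of the block.

*The gradient stays large.* We may assume $r<n$. On this block,

$$f=\frac\mu2\|x\|^2-x_1+\frac\lambda8\sum_i(x_i-x_{i+1})^2.$$

Put $z_i=\cosh((i-\frac12)\vartheta)$ for $i\le r+1$, and $z_i=0$ otherwise. Since $\lambda\sinh^2(\vartheta/2)=\mu$, the first $r$ coordinates of $\nabla^2f\,z$ vanish. Hence $\langle z,\nabla f(x)\rangle=-z_1$.

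As $z_i\le z_1e^{(i-1)\vartheta}$, we have $\|z\|\le z_1e^{r\vartheta}\sqrt{1+1/\vartheta}$. Therefore

$$\varepsilon\sqrt S\ge\|\nabla f(x)\|\ge\frac{e^{-(k+2)\vartheta}}{\sqrt{1+1/\vartheta}},$$

which rearranges to (3). ∎

## E PROOFS OF THE COROLLARIES

We apply Theorem 2 to $S=O(m)$ cuts at once, all with $\mu/(2m)\le\lambda\le\kappa\mu$. For $\varepsilon\le(m\kappa)^{-C}$, the bound (3) is then at least $\ln(1/\varepsilon)/(2\vartheta)$. This is both $\Omega(\sqrt{\lambda/\mu}\ln(1/\varepsilon))$ and $\Omega(\ln(1/\varepsilon)/\ln m)$.

The profile of value $\lambda$ *concentrated on $u$* has $a_v=\lambda m/m_v$ on the path from the master to $u$. It is constant below $u$ and zero elsewhere. For $\lambda=\mu/m$, it is always valid. Pairing it with the profile concentrated on a sibling shows that every single link is a $(\mu/m)$-cut. This gives the additive terms $M_\ell$, $1$ and $m_i$ in the lower bounds.

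### E.1 PROOF OF COROLLARY 1

*Upper bound.* If the coordinator has depth less than $\ell$, then $\nu/\mu\le\max_{i\le\ell}\kappa_i$. The level-$\ell$ nodes below it have equal leverage. Comparing (2) with (4), these leverages sum to at most $n_\ell(\nu/\mu)$. There are at most $L$ coordinators, and one lead link per level. So the $R_u$ on level $\ell$ sum to at most $2LN_\ell$, and Theorem 1 applies.

*Lower bound.* Fix $s$ in the range of (4). Put $P_0=1$ and

$$\beta_i=\max\Big\{1,\ \min\Big\{b_i,\Big\lfloor\frac{2\kappa_i}{sP_{i-1}}\Big\rfloor\Big\}\Big\},\qquad P_i=\beta_iP_{i-1}.$$

These numbers have three properties:

- If $\beta_i\ge2$, then $P_i\le2\kappa_i/s$.
- $P_\ell\ge2$, because $\kappa_i\ge s$ for some $i\le\ell$.
- Either $\beta_i=b_i$ or $P_i\ge\kappa_i/s$. By induction, $n_i(s)\le2^iP_i$.

Color the children of each node at depth $i-1$ with $\beta_i$ colors, as evenly as possible. Each color takes a fraction at least $1/(2\beta_i)$. The *type* of a node at depth $\ell$ is the sequence of colors on its path, so there are $P_\ell$ types.

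For each type, build a profile of value $\lambda=2^{-\ell-1}s\mu$. Down to depth $\ell$, children of the prescribed color receive their parent's value divided by that color's fraction, and the other children receive 0. Below depth $\ell$, values are copied.

If $\beta_i=1$, values do not change at depth $i$. Otherwise, the values at depths $i-1$ and $i$ lie in $[0,2^iP_i\lambda]\subseteq[0,\kappa_i\mu]$. So the profile is valid.

The level-$\ell$ links of one type separate its holders from those of any other type. They therefore form $P_\ell$ disjoint $\lambda$-cuts, and level $\ell$ carries

$$\Omega\big(P_\ell\sqrt{\lambda/\mu}\ln(1/\varepsilon)\big)=\Omega\big(3^{-\ell}n_\ell(s)\sqrt s\ln(1/\varepsilon)\big)$$

messages. Take the best $s$ for each level. Taking $s=\kappa_\ell$ gives Remark 2. ∎

### E.2 PROOF OF COROLLARY 2

Put $p_i=m_i/m$ and $\hat\delta_i=\min\{\delta_i,m_i\delta_o\}$.

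*Part 1.* Take the profile of value $p_i\delta_o$ concentrated on cluster $i$. Pair it with the profile that equals $p_i\delta_o/(1-p_i)\le\delta_o$ throughout all other clusters and vanishes on cluster $i$. Both the uplink of $i$ and the set of its worker links are then $p_i\delta_o$-cuts.

The profile of value $\hat\delta_i/m$ concentrated on one worker of cluster $i$ is also valid. Pairing it with that of a sibling makes each such worker link a $(\hat\delta_i/m)$-cut. Together, these cuts give $U_i$ and $W_i$.

*Part 2.* For $\nu\le\delta_o$ the master coordinates, and (2) gives

$$\tau_i\le\min\{1,2p_i\delta_o/\nu\},\qquad\sum_{j\text{ in cluster }i}\tau_j\le\tau_i+\min\{m_i,2p_i\hat\delta_i/\nu\}.$$

The workers of a cluster have equal leverage. Multiplying by $\sqrt{\nu/\mu}$ and using $\min\{x,y\}\le\sqrt{xy}$ gives $O(U_i)$ and $O(W_i)$. Each of the two lead links adds $\sqrt{\delta_o/\mu}$.

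For $\delta_o<\nu\le\delta_1$, only the lead cluster communicates. Its workers' leverages sum to at most $\min\{m_1,2\delta_1/\nu\}$, which adds $O(\sqrt{m_1\delta_1/\mu})$.

*Part 3.* Since $\sum_i\sqrt{p_i}\ge1$, the extra $\sqrt{\delta_o/\mu}$ is at most $\sum_iU_i$. This settles the master traffic.

For clusters of equal size $b$, let $\delta_*=\min_i\delta_i$. Assign $\delta_*$ to the $k$-th worker of every cluster, 0 to the other workers, and $\delta_*/b$ to every server. This is a profile for each $k=1,\dots,b$. We obtain $b$ disjoint $(\delta_*/b)$-cuts of worker links, which force $\Omega(\sqrt{b\delta_*/\mu}\ln(1/\varepsilon))$ messages. With Part 1, this matches Part 2 when $\delta_1=\delta_*$. ∎
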